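\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{counterexample}{Counterexample}
\newcommand{\cpReg}{\mathcal{R}^{\text{cp}}_T}
\newcommand{\bigo}{\widetilde{\mathcal{O}}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\begin{center}
{\bf\LARGE Two-Block Optimality and the Complexity\\[4pt] of Tallying Bandits}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a tallying bandit, the loss of an action is an arbitrary function of how often it was played in the last $m$ timesteps. The known algorithms with $\sqrt{T}$ complete policy regret take exponential time, even with two actions. We determine for which fixed numbers of actions this can be avoided. Our main result is a structure theorem. With two actions, whatever the loss functions, there is a long-run optimal policy that plays one action $a$ times, plays the other $b$ times, and repeats, where $a,b\le m$. This gives exact long-run planning in $O(m^3)$ operations, and a polynomial time learner with complete policy regret $\bigo(\sqrt{mT}+m^2)$. We then show that two actions is the limit. With three actions and known losses, no polynomial time algorithm has regret $\mathrm{poly}(m)\,T^{1-\gamma}$ for any $\gamma>0$, unless $\mathsf{NP}=\mathsf{RP}$.
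\end{abstract}

\section{Introduction}
A learner whose actions change its environment should be compared with the best action sequence it could have played. The resulting performance measure is the \emph{complete policy regret} (CPR). Malik, Li and Singh~\cite{MLS22} asked which restrictions on an adaptive adversary make this measure tractable. They introduced the \emph{tallying bandit}, in which the loss of an action depends only on how many of the last $m$ plays went to that action. For $K$ actions and horizon $T$, they proved a CPR upper bound of $\bigo(mK\sqrt T)$ and a lower bound of $\Omega(\sqrt{mKT})$.

Their algorithm maintains $K^{\sqrt T}$ policies, and they left computational efficiency open. The obstacle is present even when the losses are known. A tally does not say which action will next leave the window, so the planning problem has $K^{m-1}$ states. An optimal policy is a cycle through these states, and might have exponential length. Thus the tallying restriction limits what must be estimated, but it is not clear that it limits what must be played. We make the following contributions:
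\begin{itemize}
\item We prove that every tallying bandit with two actions has a long-run optimal policy that alternates one block of each action. We assume nothing about the shape of the losses.
\item For two actions, we obtain a polynomial time algorithm with CPR $\bigo(\sqrt{mT}+m^2)$. This is minimax optimal up to logarithmic factors once $T\ge m^3$.
\item For every fixed $K\ge3$, we prove that planning to inverse polynomial accuracy is NP-hard. This rules out any polynomial improvement on linear CPR in polynomial time, unless $\mathsf{NP}=\mathsf{RP}$.
\end{itemize}

\section{Problem Formulation}
\subsection{Tallying Bandits \& Complete Policy Regret}
We use the model of~\cite{MLS22}. The actions are $0,\dots,K-1$, the memory $m$ is known, and each action $i$ has an unknown function $h_i:\{1,\dots,m\}\to[0,1]$. If the player chooses $a_t$ at timestep $t$, then the \emph{tally} is
\[
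y_t=\sum_{t'=\max\{1,t-m+1\}}^{t}\mathbb I(a_{t'}=a_t),
\]
and the loss is $h_{a_t}(y_t)$. The player observes a fresh independent sample in $[0,1]$ with this mean. The complete policy regret $\cpReg$ is the total loss over $T$ timesteps, minus the least total loss of any sequence of $T$ actions.

\subsection{Planning}
A \emph{word} is a nonempty finite action sequence. Let $\mu(w)$ be the long-run average loss of repeating the word $w$ forever, and let $\mu^\star=\inf_w\mu(w)$. Changing the history that precedes a word affects fewer than $m$ of its tallies. This gives two facts that we use throughout.
\begin{itemize}
\item[(F1)] Every sequence of $T$ actions has total loss at least $T\mu^\star-m$.
\item[(F2)] After any history, repeating $w$ for $n$ timesteps costs at most $n\mu(w)+|w|+m$.
\end{itemize}
So a short word with $\mu(w)=\mu^\star$ has CPR bounded independently of $T$. This raises the following question.
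\begin{center}
\emph{If the functions $h_i$ are arbitrary, how complicated must an optimal policy be,\\ and when can one compete with it in polynomial time?}
\end{center}

\section{Two-Block Policies}
\begin{definition}
A two-block word is a word $1^a0^b$ with $0\le a,b\le m$ and $a+b\ge1$. A two-block policy repeats such a word.
\end{definition}
The most obvious candidates for an optimal policy have period $m$ or $m-1$, since these keep each action at a constant tally. They do not suffice.
\begin{counterexample}
Let $K=2$, $m=20$ and $h_0(y)=h_1(y)=\mathbb I(y\ne11)$. A policy of period $19$ or $20$ keeps at most one action at tally $11$, and has average loss at least $9/20$. Under $1^90^9$, the tallies in each block are $10,11,\dots,11$, and the average loss is $1/9$.
\end{counterexample}
Here the player gains by letting the tallies oscillate. With arbitrary losses, one might expect further gains from several oscillations of different sizes, or from finely interleaving the actions. We show that there are none.

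\section{Main Results}
Section~\ref{sec:structure} states the structure theorem, Section~\ref{sec:upper} applies it to learning, and Section~\ref{sec:lower} treats three or more actions.

\subsection{Optimality of Two-Block Policies}\label{sec:structure}
\begin{theorem}\label{thm:structure}
Let $K=2$. For every $m$ and all functions $h_0,h_1$, some two-block word $w$ satisfies $\mu(w)=\mu^\star$. Given $h_0,h_1$, it can be found in $O(m^3)$ arithmetic operations, and repeating it gives $\cpReg\le4m$ for every $T$.
\end{theorem}
The proof is in Appendix~\ref{app:structure}. It tracks a quantity $\psi$, which measures whether the $1$s in the window are older or younger than the $0$s. We cut a periodic policy wherever $\psi$ vanishes, and place the pieces in a larger class that allows fractional plays. Within this class we study a minimal piece that beats every two-block policy. The main step (Lemma~\ref{lem:onelap}) shows that such a piece is shorter than one window, apart from its two ends. Its feasibility is then governed by a single inequality, and linear perturbations turn it into a scaled copy of a two-block word. This is a contradiction.

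The theorem also applies to repeated games. Suppose a player has two actions and payoffs in $[0,1]$, and the opponent's mixed action is any function of the counts of the player's last $m-1$ actions. Fictitious play with a sliding window is an example. From timestep $m$ onward this game is a tallying bandit. Hence some two-block policy is within an additive $O(m)$ of the best action sequence, at every horizon.

\subsection{Upper Bound}\label{sec:upper}
Algorithm~\ref{alg:main} uses optimism with doubling episodes. This design and its analysis are due to Jaksch et al.~\cite{JOA10}, and were applied to tallies by Awasthi et al.~\cite{ABGK22}. The new ingredient is the planning step, which Theorem~\ref{thm:structure} justifies.

\begin{algorithm}[hbt!]
\caption{Optimistic Two-Block Play}\label{alg:main}
\begin{algorithmic}[1]
\Require memory $m$, horizon $T$, failure probability $\delta\in(0,1)$
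\State Set $L=\log(4mT/\delta)$.
\While{timesteps remain}
\State For each $(i,y)$, let $n_{iy}$ be the larger of $1$ and the number of samples of $h_i(y)$.
\State Let $\widehat h_i(y)$ be their mean ($0$ if there are none), and set $\underline h_i(y)=\max\{0,\widehat h_i(y)-\sqrt{L/n_{iy}}\}$.
\State Choose a two-block word $w$ with least average loss under $\underline h$.
\State Repeat $w$ until some $(i,y)$ has received $n_{iy}$ new samples, or time runs out.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For $K=2$, Algorithm~\ref{alg:main} uses $O(T+m^4\log(2T))$ arithmetic operations. With probability at least $1-\delta$,
\[
\cpReg\le8\sqrt{mT\log(4mT/\delta)}+10m^2\log_2(2T).
\]
\end{theorem}
The proof is in Appendix~\ref{app:upper}. For $T\ge m^3$, this matches the $\Omega(\sqrt{mT})$ lower bound of~\cite{MLS22} up to logarithmic factors.

\subsection{Lower Bound}\label{sec:lower}
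\begin{theorem}\label{thm:lower}
Fix $K\ge3$. There is a constant $c$ such that, given rational tables $h_i$ and a rational $\rho$, it is NP-hard to distinguish $\mu^\star\le\rho$ from $\mu^\star\ge\rho+m^{-c}$. Moreover, suppose a randomized algorithm is given the tables, runs in time polynomial in $T$ and their size, and always has $\mathbb E[\cpReg]\le\mathrm{poly}(m)\,T^{1-\gamma}$ for a fixed $\gamma>0$. Then $\mathsf{NP}=\mathsf{RP}$.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. One action is made to occur in regular bursts. These turn the other two actions into a shift register of large integers, whose contents must encode a graph coloring.

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} give a dichotomy. If $\mathsf{NP}\ne\mathsf{RP}$ and $K$ is fixed, then CPR $\mathrm{poly}(m)\,T^{1-\Omega(1)}$ is attainable in polynomial time exactly when $K\le2$.

\section{Related Work}
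\noindent\textbf{Policy Regret \& Tallying Bandits.} Policy regret was formalized by Arora et al.~\cite{ADT12}. Our model and the question of computational efficiency come from~\cite{MLS22}. Malik et al.~\cite{MILS23} give an efficient algorithm for weighted tallies, assuming that repeating a single action is nearly optimal. Clerici et al.~\cite{CLC23} study linear bandits with a window of memory, and approximate the optimum by long cycles.

\medskip\noindent\textbf{Congested Bandits.} Awasthi et al.~\cite{ABGK22} prove a $\bigo(\sqrt{mKT}+m^2K)$ bound for tallying losses that model congestion. They plan by finding an optimal mean cycle on the graph of histories, which takes time exponential in $m$. Theorem~\ref{thm:upper} attains this rate for two actions in polynomial time.

\medskip\noindent\textbf{Count-Based Opponents.} Ahmadi et al.~\cite{ABCD26} optimize against opponents who respond to the counts of the last $m$ actions. Their exact and additive-error algorithms are exponential in $m$, and for a fixed number of actions they give a polynomial time $1/2$-approximation. Theorem~\ref{thm:structure} gives additive error $O(m)$ in polynomial time for two actions. Theorem~\ref{thm:lower} shows that the same guarantee is NP-hard for three.

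\medskip\noindent\textbf{Recharging Bandits.} Here rewards depend on the time since an action was last played. Kleinberg and Immorlica~\cite{KI18} give an approximation scheme for concave increasing rewards, and Kleinberg and Mishra~\cite{KM26} prove NP-hardness of planning. That hardness result uses a growing number of actions.

\medskip\noindent\textbf{Striped Ground States.} Theorem~\ref{thm:structure} says that a class of binary chains has striped ground states. Giuliani et al.~\cite{GLL09} prove a result of this form for a continuum model with reflection positive interactions. We also use a reflection symmetry, but our losses satisfy no positivity condition.

\section{Discussion}
With two actions, the tallying restriction alone forces a simple optimal policy. With three, it no longer makes planning tractable. Several questions remain. We do not know whether the additive $m^2$ term in Theorem~\ref{thm:upper} is necessary. Theorem~\ref{thm:structure} is exact for the long-run average, but does not describe the exact optimum at a finite horizon. Finally, our hard instances have irregular losses, and it would be useful to know which shape constraints restore a block structure when $K\ge3$.

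\appendix
\section{Analysis of Two-Block Policies}\label{app:structure}
The case $m=1$ is trivial, so let $m\ge2$ and $M=m-1$. Let $\mu_2$ be the least average loss of a two-block word, and call $r_i(y)=\mu_2-h_i(y)$ the \emph{gain}. One period of any two-block policy has nonpositive gain. We must show the same for every periodic policy. We first set up notation and state five lemmas.

\paragraph{The path.} Keep the last $M$ actions in a queue. Each timestep \emph{pushes} the new action and then \emph{pops} the oldest. Record the state as a vertex $(x,y)$, where $x$ counts the $0$s and $y$ counts the $1$s. The vertex is \emph{short} if $x+y=M$ and \emph{full} if $x+y=m$. Ordered by the height $y-x$, the vertices form a path. At a full vertex $(x,y)$:
\begin{itemize}
\item the edge below leads to $(x,y-1)$, and is a \emph{$1$-edge} with gain $r_1(y)$ and \emph{mass} $x$;
\item the edge above leads to $(x-1,y)$, and is a \emph{$0$-edge} with gain $r_0(x)$ and mass $y$.
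\end{itemize}
The gain of a timestep is the gain of the edge crossed by its push. Over one period, each edge is crossed equally often by pushes and by pops. We may therefore count every crossing as \emph{half a play} on its edge.

A timestep that visits $(m,0)$ or $(0,m)$ leaves the queue unchanged and has gain $r_i(m)\le0$. We delete such timesteps and these two vertices. All remaining masses are positive.

For $v=(x,y)$, put $g_1(v)=r_1(m-x)$ and $g_0(v)=r_0(m-y)$. These are the gains of the edges at $v$. Let $\Gamma(A,B)$ be the sum of the gains of the edges between $A$ and $B$. Two-block words give three inequalities:
\begin{align}
y\,g_1(v)+x\,g_0(v)&\le0,\label{eq:lap}\\
\Gamma(A,B)+y_A\,g_1(A)+x_B\,g_0(B)&\le0,\label{eq:long}\\
\Gamma(A,B)+(x_B-k)\,g_0(A)+(y_A-k)\,g_1(B)&\le0.\label{eq:short}
\end{align}
Here $A,B$ are short, $k=y_B-y_A\ge1$, and \eqref{eq:short} requires $k\le\min\{y_A,x_B\}$. Inequality~\eqref{eq:lap} comes from $1^y0^x$, and we call its plays the \emph{lap} at $v$. Inequality~\eqref{eq:long} comes from $1^{y_B}0^{x_A}$, whose $j$th $1$ has tally $\max\{j,y_A+1\}$. Inequality~\eqref{eq:short} comes from $1^{y_A}0^{x_B}$, whose $j$th $1$ has tally $y_A+\min\{j,k+1\}$. The tallies of the $0$s are symmetric.

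Let $I$ count the pairs in the queue in which a $0$ is older than a $1$, and define
\begin{equation}\label{eq:psi}
\psi=xy/2-I.
\end{equation}
Pushing a $1$ adds $x$ to $I$, popping a $0$ subtracts $y$, and the other two operations leave $I$ unchanged. So in either direction of crossing we have the rule
\begin{equation}\label{eq:rule}
\text{per play, a $0$-edge raises $\psi$ by its mass, and a $1$-edge lowers $\psi$ by its mass.}
\end{equation}

\paragraph{Walks and routes.} A \emph{walk} is a finite sequence of steps on the path, of two kinds. A \emph{move} crosses an edge. It is one push or one pop, and counts as half a play. An \emph{$i$-stay} of real size $c>0$ makes $c$ plays on the $i$-edge at the current vertex, without changing the vertex. It counts as $c$ pushes and $c$ pops of the symbol $i$. The gain of a walk is the total gain of its plays.

In a walk, $\psi$ starts at $0$ and follows~\eqref{eq:rule}, and $I$ is defined by~\eqref{eq:psi}. The walk is \emph{closed} if $\psi$ ends at $0$. Stays at one vertex with no net effect on $\psi$ form a multiple of the lap, so they have nonpositive gain.

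Let $s\le t$ be times between steps or inside stays. Let $\alpha(s,t)$ and $\beta(s,t)$ be the amounts of $1$-pushes and $0$-pops between them. For a step $u$, let $c_u$ be its size, with $c_u=1$ for a move. The changes of $I$ described above give
\begin{equation}\label{eq:slack}
\sigma(s,t):=I_t-\sum_{u\text{ pushes }1}c_u\big(x_u-\beta(u,t)\big)
=I_s-\sum_{u\text{ pops }0}c_u\big(y_u-\alpha(s,u)\big),
\end{equation}
where both sums run over steps between $s$ and $t$. The walk is \emph{feasible} if $\sigma(s,t)\ge0$ for all $s\le t$.

The term $x_u-\beta(u,t)$ equals $x_t$ minus the $0$-pushes since $u$, so it is nondecreasing in $u$. Similarly, $y_u-\alpha(s,u)$ is nonincreasing in $u$. Hence feasibility is equivalent to each of the conditions
\begin{align}
I_t&\ge\sum_{u<t,\ u\text{ pushes }1}c_u\big(x_u-\beta(u,t)\big)^+\quad\text{for all }t,\label{eq:B}\\
I_s&\ge\sum_{u>s,\ u\text{ pops }0}c_u\big(y_u-\alpha(s,u)\big)^+\quad\text{for all }s.\label{eq:F}
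\end{align}
A \emph{route} is a feasible closed walk with $\psi\ge0$ throughout. Since $I\ge0$, it also has $\psi\le xy/2$. We use three observations repeatedly.

\medskip\noindent\emph{Symmetry.} Reversing time and exchanging the two actions preserves $\psi$, and exchanges \eqref{eq:B} with~\eqref{eq:F}.

\medskip\noindent\emph{Insertion.} By~\eqref{eq:B}, feasibility is preserved when we insert a $1$-stay, or transfer part of a $1$-stay to an earlier time on the same edge. By symmetry, $0$-stays can be transferred to later times.

\medskip\noindent\emph{Cutting.} Let $\psi$ vary linearly along each step. We can cut a walk at any zero of $\psi$. If the zero is inside a move, the two parts of its half play become stays, at the end of one piece and the start of the next. If the walk is feasible, every piece between zeros on which $\psi\ge0$ is a route. Indeed, at the original times, \eqref{eq:B} only loses terms. A new first stay is a $0$-stay, during which $I$ decreases to a nonnegative value. A new last stay is a $1$-stay, which increases both sides of~\eqref{eq:B} equally.

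\begin{lemma}\label{lem:reduce}
If every route has nonpositive gain, then so does one period of every periodic policy.
\end{lemma}

For a full vertex $v$, let $\Phi(v)$ be the net decrease of $\psi$ caused by all plays on edges below $v$.
\begin{lemma}\label{lem:flux}
A closed walk has nonpositive gain if $|\psi|\le xy/2$ throughout and $\Phi(v)\ge0$ at every full vertex.
\end{lemma}

The moves of a walk divide its stays into \emph{slots}, one for each visit to a vertex. A slot may be empty. The \emph{core} is the closed time interval from the start of the first move to the end of the last. A route is \emph{critical} if it has positive gain and has the fewest moves among such routes. By~\eqref{eq:lap}, it has at least one move. A critical route is \emph{normal} if the following hold.
\begin{itemize}
\item[(N1)] The first slot is a single $0$-stay, and the last slot is a single $1$-stay.
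\item[(N2)] Every $1$-stay is in the first slot whose vertex touches its edge. Every $0$-stay is in the last slot whose vertex touches its edge.
\end{itemize}

\begin{lemma}\label{lem:normal}
{\rm(a)} A critical route has $\psi>0$ on its core. {\rm(b)} Whenever a critical route crosses an edge and its next move crosses back, the slot in between has a stay on the other edge. {\rm(c)} If a critical route exists, so does a normal route.
\end{lemma}

\begin{lemma}\label{lem:ascend}
A normal route starts at its lowest vertex and ends at its highest vertex. Both are short, and each is visited only once.
\end{lemma}

If a walk starts at $A$, let $n_0$ be $x_A$ minus the amount of $0$-pops in the core. Let $n_1$ be $y_A$ minus the amount of $1$-pops in the core.
\begin{lemma}\label{lem:onelap}
Every normal route has $n_0>0$ and $n_1>0$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:structure}}
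Suppose some route has positive gain, and choose a normal route with the fewest stays. Let $\sigma^*$ be the value of~\eqref{eq:slack} across its whole core.

Within the core, $x_u-\beta(u,t)\ge n_0$ and $y_u-\alpha(s,u)\ge n_1$. So when $n_0,n_1\ge0$, enlarging a subinterval of the core cannot increase $\sigma$. The two end stays are handled as in the cutting observation. It follows that a walk satisfying (N1) is feasible whenever $n_0,n_1,\sigma^*\ge0$.

Suppose the core contains a stay. Vary its size. Adjust the first stay so that $\sigma^*$ is unchanged, and adjust the last stay so that the walk remains closed. By~\eqref{eq:slack}, these adjustments and the gain are affine in the size. Proceed in a direction in which the gain does not decrease, until one of three events occurs: $\psi$ vanishes on the core, $n_0n_1$ vanishes, or the stay disappears. One of them must occur, since enlarging the stay decreases $n_0$ or $n_1$.

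At that moment we still have a critical route, so the first event contradicts Lemma~\ref{lem:normal}(a). The route is therefore still normal. The second event then contradicts Lemma~\ref{lem:onelap}, and the third contradicts our choice of route.

Hence the core has no stays. By Lemmas~\ref{lem:normal}(b) and~\ref{lem:ascend}, it climbs directly from a short vertex $A$ to a short vertex $B$. Put $k=y_B-y_A$. Now vary the first stay, and adjust the last stay to keep the walk closed. Shrinking the first stay eventually makes $\psi$ vanish on the core. By Lemma~\ref{lem:normal}(a), the gain must decrease in that direction. So we may enlarge the first stay until $\sigma^*=0$, and the gain remains positive.

By~\eqref{eq:slack}, we now have $I=ky_A$ at the start of the core and $I=kx_B$ at its end. By~\eqref{eq:psi}, the two stays have sizes $(x_B-k)/2$ and $(y_A-k)/2$. Both are positive, so \eqref{eq:short} applies. But the gain of the route is half the left side of~\eqref{eq:short}, which is a contradiction.

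Lemma~\ref{lem:reduce} now gives $\mu^\star=\mu_2$. There are $O(m^2)$ two-block words, and each can be evaluated in $O(m)$ operations. The bound $\cpReg\le4m$ follows from (F1) and (F2). \done

\subsection{Proof of Lemma~\ref{lem:reduce}}
At a short vertex, $\psi$ is the sum of $\text{age}-m/2$ over the $1$s in the queue, where ages run from $1$ to $M$. So these values of $\psi$ sum to zero over a period, and $\psi$ has a zero. Cut one period at all zeros of $\psi$.

A $1$ pushed at step $u$ contributes exactly $(x_u-\beta(u,t))^+$ pairs to $I_t$. Thus \eqref{eq:B} holds, and every piece with $\psi\ge0$ is a route. Playing the policy backward reverses the queue. This uses the same edges and negates $\psi$. So every piece with $\psi\le0$ is the reversal of a route with the same gain. \done

\subsection{Proof of Lemma~\ref{lem:flux}}
Let $N(e)$ be the amount of play on edge $e$. For a full vertex $v=(x,y)$, put $\lambda(v)=\Phi(v)/(xy)$. We claim that $\lambda(v)\le N(e)$ for both edges $e$ at $v$.

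Let $e$ be the lower edge, and consider a maximal stretch of steps on edges below $v$. Each end of the stretch is either an end of the walk, where $\psi=0$, or a time when the walk is at $v$. If the stretch contains a move, then each end of the second kind contributes at most $xy/2$ to $\Phi(v)$, and accounts for its own crossing of $e$. A stretch with no move is either the whole walk, or consists of stays on $e$, which lower $\psi$ by $x\le xy$ per play. Summing over stretches proves the claim for $e$. Since the walk is closed, $\Phi(v)$ is also the net increase of $\psi$ on edges above $v$. The same argument then handles the upper edge.

For each $\theta>0$, consider the maximal intervals of full vertices on which $\lambda>\theta$. For each interval take the plays in~\eqref{eq:long}, where $A,B$ are the short vertices enclosing it. By~\eqref{eq:rule}, these plays have $\Phi=xy$ on the interval and $\Phi=0$ elsewhere. Integrating over $\theta$ gives amounts $N'$ with nonpositive gain and the same $\Phi$ as $N$.

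At each short vertex, $N-N'$ therefore has no net effect on $\psi$. It vanishes at the two ends of the path, and at every other short vertex it is a multiple of the lap. This multiple is nonnegative. Indeed, let $v$ be the neighbor with the smaller value of $\lambda$, and let $e$ be the edge to it. Then $N'(e)=\lambda(v)\le N(e)$. Every edge touches exactly one short vertex, so \eqref{eq:lap} finishes the proof. \done

\subsection{Proof of Lemma~\ref{lem:normal}}
(a) Since $\psi\ge0$ is strictly monotone along each step, its zeros lie between steps. A zero between two moves splits the route into two routes with fewer moves, and one of them has positive gain. If $\psi=0$ at the start of the core, then the first slot is a multiple of a lap and can be discarded. The first move is then on a $0$-edge, and can be turned into a stay as in the cutting observation. This again gives fewer moves. The end of the core is symmetric.

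(b) Otherwise, the two moves and the stays between them all use one edge, and merge into a single stay on that edge. The merge preserves~\eqref{eq:B} for a $1$-edge, and~\eqref{eq:F} for a $0$-edge. It also preserves the gain and removes two moves.

(c) Remove multiples of laps from the first and last slots to obtain (N1). By \eqref{eq:B} and~\eqref{eq:F} this preserves feasibility, and it does not decrease the gain. Now take a $1$-stay that violates (N2), and transfer it continuously to the end of the first slot touching its edge. Feasibility and gain are preserved. By (a), $\psi$ cannot reach zero on the core, so the walk remains a route until the transfer is complete. Restore (N1) and repeat. Treat the $0$-stays symmetrically. \done

\subsection{Proof of Lemma~\ref{lem:ascend}}
By (N1) and (N2), no later slot touches the $0$-edge of the initial vertex. So this vertex is not revisited, and the first move uses a $1$-edge. Symmetrically, the final vertex is visited once, and the last move uses a $0$-edge. Hence the walk lies between these two vertices. If the initial vertex is the lower one, the edge types show that both are short.

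Suppose instead that the walk starts at its highest vertex. We show that $\Phi\ge0$, which contradicts Lemma~\ref{lem:flux}. Let $v=(x,y)$ be full. By symmetry we may assume $x\ge y$. Consider a maximal stretch of steps on edges below $v$. If it ends the walk, it does not increase $\psi$, because $\psi$ ends at $0$. Otherwise it both starts and ends at $v$.

In the latter case, every vertex below $v$ that the stretch visits is visited again later. So by (N2) it has no $0$-stays. It also cannot turn from upward to downward. By Lemma~\ref{lem:normal}(b), such a turn needs a stay on the edge above it. At $v$, that stay would end the stretch. Below $v$, it would be a $1$-stay on an edge touched earlier, contrary to (N2).

So the stretch goes straight down and straight back. Each $0$-edge that it crosses has mass less than $y$. The $1$-edge just above has mass at least $x\ge y$, and is crossed equally often. Thus this stretch does not increase $\psi$ either, and $\Phi(v)\ge0$. \done

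\subsection{Proof of Lemma~\ref{lem:onelap}}
Call $y$ the \emph{level} of a short vertex. By (N2) and Lemma~\ref{lem:ascend},
\begin{equation}\label{eq:visits}
\text{$1$-stays occur only at first visits to levels, and $0$-stays only at last visits.}
\end{equation}
In particular there are no stays at full vertices, and hence no turns there. The moves therefore pair into \emph{up-steps} (push $1$, pop $0$) and \emph{down-steps} (push $0$, pop $1$).

Call a maximal downward run a \emph{fall}, and say that the $i$th fall goes from level $b_i$ to level $a_i$. By Lemma~\ref{lem:normal}(b) and~\eqref{eq:visits}, it starts at a first visit and ends at a last visit. So both $(a_i)$ and $(b_i)$ are increasing. The levels strictly inside a fall are visited both before and after it, so there are no stays between its moves. Let $s_i$ be the start of its first move, and let $t_i$ be the end of its last move. We need the following bound, which is proved in Appendix~\ref{app:fall}.

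\begin{lemma}\label{lem:fall}
Every fall of a normal route satisfies
\[
2\psi(s_i)>\sum_{k=a_i}^{b_i-1}(M-k)\qquad\text{and}\qquad2\psi(t_i)>\sum_{k=a_i}^{b_i-1}(k+1).
\]
\end{lemma}

Parametrize the core by continuous time starting at $0$. An up-step or down-step lasts one unit, and a stay lasts as long as its size. Let $p(t),q(t)\in\{0,1\}$ be the symbols being popped and pushed. For this proof only, interpolate the level $z$ and the function $\psi$ by
\[
z'=q-p,\qquad\psi'=z-M(p+q)/2.
\]
This agrees with~\eqref{eq:rule} at all short vertices.

We still have $\psi>0$. On a stay or a down-step, $\psi$ is concave. At both ends of an up-step we have $\psi>1/2$, because the original $\psi$ is positive at the full vertex in between. During the up-step, the interpolation is at most $1/8$ below its chord.

Put $\xi=Mz-2\psi$ and $\eta=Mz+2\psi$, so that $\xi'=2(Mq-z)$ and $\eta'=2(z-Mp)$. We claim that
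\begin{equation}\label{eq:order}
\xi(s)<\eta(t)\qquad\text{whenever }s\le t.
\end{equation}
This is clear if $z(s)\le z(t)$. Otherwise, let $i$ and $j$ be the first and last falls that overlap $(s,t)$. Then
\[
a_i\le a_j\le z(t)<z(s)\le b_i\le b_j.
\]
If $s\ge s_i$, then $\xi(s)\le\xi(s_i)$, because $q=0$ during a fall. If $s<s_i$, then all levels visited between $s$ and $s_i$ exceed $z(t)$, and so are visited again. By~\eqref{eq:visits} we have $q=1$ on this interval, and again $\xi(s)\le\xi(s_i)$. Symmetrically, $\eta(t)\ge\eta(t_j)$. Finally, restricting both sums in Lemma~\ref{lem:fall} to $a_j\le k<b_i$ gives $2\psi(s_i)+2\psi(t_j)>M(b_i-a_j)$. This says that $\xi(s_i)<\eta(t_j)$, and proves~\eqref{eq:order}.

For a time $\ell$ in the core, define
\[
n_1(\ell)=z(0)-\int_0^\ell p,\qquad n_0(\ell)=M-\ell-n_1(\ell),\qquad\sigma(\ell)=I_0-\int_0^\ell(1-p)\,n_1.
\]
At the end of the core, the first two functions equal $n_1$ and $n_0$. The third linearly interpolates the values $\sigma(0,\cdot)$ in~\eqref{eq:slack}, so it is nonnegative. We have the identity
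\begin{equation}\label{eq:sumrule}
M\big(n_0(\ell)n_1(\ell)-2\sigma(\ell)\big)=\frac{M-\ell}{2}\big(\eta(\ell)-\xi(0)\big)+\int_0^\ell\big(2\psi(t)+(2t-\ell)z(t)\big)\,dt.
\end{equation}
To check it, note that both sides equal $2M\psi(0)$ at $\ell=0$. Both have derivative $Mn_1-M(M-\ell)p$, where on the right we use $\frac12(\eta(\ell)+\xi(0))-\int_0^\ell z=Mn_1(\ell)$.

If $0<\ell\le M$, then since $\psi>0$, the integral in~\eqref{eq:sumrule} is at least
\[
\int_0^\ell\Big(\frac{2\ell}{M}\psi(t)+(2t-\ell)z(t)\Big)dt=\frac1M\iint_{0\le s\le t\le\ell}\big(\eta(t)-\xi(s)\big)\,ds\,dt>0.
\]
The first term on the right of~\eqref{eq:sumrule} is nonnegative by~\eqref{eq:order}. Hence $n_0(\ell)n_1(\ell)>0$ at every time $\ell\le M$ in the core. Both factors start positive, so both remain positive. Their sum is $M-\ell$, so the core ends before time $M$. This proves the lemma. \done

\subsection{Proof of Lemma~\ref{lem:fall}}\label{app:fall}
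Write $a=a_i$ and $b=b_i$. The plays of the fall on $1$-edges and on $0$-edges have total masses
\[
Q=\tfrac12\sum_{k=a}^{b-1}(M-k)\qquad\text{and}\qquad P=\tfrac12\sum_{k=a}^{b-1}(k+1).
\]
By~\eqref{eq:rule}, the numbers $Q-\psi(s_i)$ and $P-\psi(t_i)$ have a common value $\omega\le\min\{P,Q\}$. Suppose that $\omega\ge0$. We will divide the plays of the route into parts of nonpositive gain.

We first find plays within the fall that have nonpositive gain, and have mass $\min\{P,Q\}$ on each type of edge. If $a<M/2<b$, put $a'=\max\{a,M-b\}$, and take the part of the fall from level $M-a'$ to level $a'$. As a walk on its own, it has constant $I=a'(M-a')/2$, and it is a route with fewer moves. So its gain is nonpositive.

In every case, the down-steps not yet taken lie on one side of $M/2$. From each such step, between levels $k+1$ and $k$, take the largest available multiple of the lap at its full vertex. This has mass $\frac12\min\{k+1,M-k\}$ on each edge. The total mass on each type of edge is now $\min\{P,Q\}$, as required.

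Scale the chosen plays down to mass $\omega$, and discard them. What remains of the fall is mass $\psi(s_i)$ on $1$-edges and mass $\psi(t_i)$ on $0$-edges.

Consider the part of the route before $s_i$. Its last upward run passes through all levels from $a$ to $b$. Insert the remaining plays on $1$-edges as stays in this run. The resulting walk is closed and feasible, and $\psi$ is unchanged until the run reaches level $a$. After that there are only upward moves and $1$-stays, by~\eqref{eq:visits}. None of these increases $xy-I=\psi+xy/2$, and this quantity ends nonnegative. So $\psi\ge-xy/2$ throughout.

Cut this walk at the zeros of $\psi$. A piece with $\psi\ge0$ is a route with fewer moves, so its gain is nonpositive. A piece with $\psi\le0$ moves only upward, so it has $\Phi\ge0$, and Lemma~\ref{lem:flux} applies. Thus the walk has nonpositive gain.

By symmetry, so does the part of the route after $t_i$, together with the remaining plays on $0$-edges. The original route therefore has nonpositive gain, which is a contradiction. \done

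\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Apply Hoeffding's inequality and a union bound over the $2m$ pairs $(i,y)$ and $T$ sample sizes. With probability at least $1-\delta$, every episode satisfies
\[
0\le h_i(y)-\underline h_i(y)\le2\sqrt{L/n_{iy}}\qquad\text{for all }(i,y).
\]
On this event, Theorem~\ref{thm:structure} shows that the chosen word has average loss at most $\mu^\star$ under $\underline h$. By (F2), an episode of length $n$ costs at most $n\mu^\star+3m$ under $\underline h$. Each pair ends at most $\log_2(2T)$ episodes, so there are at most $2m\log_2(2T)+1$ episodes.

The $j$th sample of a pair is drawn while $n_{iy}\ge j/2$. By Cauchy--Schwarz, the total difference between the losses under $h$ and under $\underline h$ is at most
\[
\sum_{(i,y)}\sum_j2\sqrt{2L/j}\le4\sqrt{2L}\,\sqrt{2mT}=8\sqrt{mTL}.
\]
Combining these bounds with (F1) proves the regret bound. Each episode needs $O(m^3)$ operations for planning, and each timestep needs $O(1)$. \done

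\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We reduce from $3$-coloring. Let $G$ have vertices $0,\dots,N-1$, where by padding $N\ge4$ is even. We first encode $G$ by constraints on sliding sums.

Given an integer $E$ and sets $\mathcal S_N,\mathcal S_{N+1}$, call a sequence of integers in $[0,8E]$ \emph{admissible} if every sum of $d$ consecutive terms lies in $\mathcal S_d$, for $d\in\{N,N+1\}$. Let $\chi$ be the indicator of the numbers within $E/2$ of $2NE$ or $6NE$. A window of $N$ terms is \emph{extreme} if $\chi=1$ at its sum. An admissible sequence is \emph{clocked} if every $N$th window of $N$ terms is extreme. Put $P=2N(N+1)$.

\begin{lemma}\label{lem:sums}
In polynomial time we can construct an integer $E\le\mathrm{poly}(N)$ and sets $\mathcal S_N,\mathcal S_{N+1}$ of even integers, with the following properties.
\begin{itemize}
\item[\rm(a)] Each element of $\mathcal S_d$ is within $E/100$ of $(2d+4\mathbb Z)E$, and $1\le|\mathcal S_N|\le E/100$.
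\item[\rm(b)] In an admissible sequence of length at least $2N$, distinct extreme windows are disjoint.
\item[\rm(c)] If $G$ is $3$-colorable, there is an infinite clocked sequence of period $P$. Otherwise there is no clocked sequence of length $3P$.
\end{itemize}
\end{lemma}
The proof is in Appendix~\ref{app:sums}. Put $b=8E$, $M=(N+1)b$ and $m=M+1$. We work with rewards of polynomial magnitude, and convert them to losses in $[0,1]$ by an affine map at the end. Below, $C$ denotes a sufficiently large polynomial in $N$, which may change between uses. For a reward table $r$, let $r(w)$ be the reward of the word $w$ from an empty history.

Let $\mathcal L,\mathcal L'$ be sets of words. Say that $r$ \emph{enforces $\mathcal L'$ within $\mathcal L$ at rate $\rho$} if every $w\in\mathcal L$ can be cut into some number $k$ of pieces, each a single action or a word of $\mathcal L'$, such that
\begin{equation}\label{eq:enforce}
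r(w)\le\rho|w|+C-k/C.
\end{equation}
This property composes. Suppose also that $r'$ enforces $\mathcal L''$ within $\mathcal L'$ at rate $\rho'$. Refine the $k$ pieces accordingly into $k'$ pieces. Each of the original cuts affects at most $m$ tallies, so $r'(w)\le\rho'|w|+Ck-k'/C$. Hence, for a large enough polynomial $\Lambda$, the table $\Lambda r+r'$ enforces $\mathcal L''$ within $\mathcal L$ at rate $\Lambda\rho+\rho'$. We compose four tables in this way. Unspecified entries are zero.

\medskip\noindent\textbf{Three actions.} Reward $1$ for the actions $0,1,2$ enforces, at rate $1$, that no other action is used.

\medskip\noindent\textbf{Rounds.} A \emph{round} is $0^b$ followed by a \emph{page}, which is a word in $\{1,2\}^M$. Set $r_0(1)=M-b+2$, and $r_0(y)=2$ for $2\le y\le b$. Cut the word before every $0$ with tally $1$. Consider a piece that is followed by such a cut and contains a $0$. It consists of a span of $s$ steps from its first $0$ to its last, and then at least $M$ other actions. If it has $n$ rewarded plays, it earns $M-b+2n$.

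Any $m$ consecutive steps contain at most $b$ rewarded plays. So if $n>b$, then $s>m$ and $n\le2bs/m\le2s/5$. If $n\le b$, then $2n-b\le n\le s$. Thus a round earns exactly its length, and any other such piece of length $\ell$ earns at most
\[
\min\{\ell-1,\ M+b+4\ell/5\}\le\ell-\ell/C.
\]
The two end pieces obey the last bound up to an additive $C$. This table therefore enforces concatenations of rounds, at rate $1$.

\medskip\noindent\textbf{Copying.} Put $H=|\mathcal S_N|+1$ and $\nu(y)=|\mathcal S_N\cap(y-b,y)|$, and define
\[
\theta(y)=\max_{W\in\mathcal S_{N+1}}\big(H-\nu(W)-|y-W|/2\big)^+.
\]
The function $\theta$ is $\frac12$-Lipschitz. By Lemma~\ref{lem:sums}(a), it vanishes within distance $1$ of $\mathcal S_N$, and $\nu$ is constant within distance $2H$ of each $W\in\mathcal S_{N+1}$. So on the integers, $\theta+\nu$ equals $H$ on $\mathcal S_{N+1}$, and is at most $H-\frac12$ elsewhere. Set
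\[
r_1(y)=\mathbb I(y-1\in\mathcal S_N)+\theta(y)-\theta(y-1),\qquad r_2(y)=\mathbb I(M-b+1-y\in\mathcal S_N).
\]
Consider any page but the first. At each of its first $M-b$ steps, the previous $M$ actions include exactly $b$ zeros. Let $z$ be the number of $1$s among them. Action $1$ would have tally $z+1$, and action $2$ would have tally $M-b-z+1$. So the step earns $1$ if $z\in\mathcal S_N$, and at most $\frac12$ otherwise. The $j$th step leaves $z$ unchanged if it copies position $j+b$ of the previous page, and changes $z$ by one otherwise.

Let $z^*$ count the $1$s in the first $M-b$ positions of the page, and let $W$ count the $1$s in the whole page. In the last $b$ steps, the plays of action $1$ test whether $z^*,\dots,W-1$ lie in $\mathcal S_N$. The plays of action $2$ test $z^*,z^*-1,\dots,W-b+1$. So these steps earn
\[
\nu(W)+\mathbb I(z^*\in\mathcal S_N)+\theta(W)-\theta(z^*).
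\]
The page thus earns at most $M-b+H+1$, and any shortfall is at least $\frac12$. The elements of $\mathcal S_N$ are even. So equality holds exactly when all of the first $M-b$ steps copy, $z^*\in\mathcal S_N$, and $W\in\mathcal S_{N+1}$.

This table enforces these three conditions at rate $(M-b+H+1)/(M+b)$. Under them, the pages are successive windows of $N+1$ blocks in a single sequence of blocks of length $b$. The numbers of $1$s in these blocks, omitting the last, form an admissible sequence.

\medskip\noindent\textbf{The clock.} Set $r_1(y)=\chi(y-1)-\chi(y)$. Under the previous conditions, a copying step earns $0$, and every page but the first earns $\chi(z^*)-\chi(W)=\chi(z^*)$. By Lemma~\ref{lem:sums}(b), rewarded pages are at least $N$ rounds apart, except in words short enough to be absorbed in $C$. A gap of $g>N$ rounds falls short of reward $1/N$ per round by $g/N-1\ge g/C$. So this table enforces that the sequence is clocked, at rate $1/(N(M+b))$.

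\medskip
Let $\rho$ be the rate of the composed table. If $G$ is $3$-colorable, then Lemma~\ref{lem:sums}(c) gives a policy of period $P(M+b)$ that attains all four rates. Its average reward is $\rho$. Otherwise, every piece in~\eqref{eq:enforce} has polynomial length. Then $k\ge|w|/C$, and every policy has long-run average reward at most $\rho-1/C$. Rescaling to losses leaves an inverse polynomial gap $\Delta$. Since $m\ge N$, this proves the first claim.

For the second claim, let $\rho$ now denote the loss threshold. Simulate the algorithm with exact feedback, and accept if its total loss is at most $T(\rho+\Delta/2)$. Take $T$ to be a sufficiently large polynomial in $N$. If $G$ is not $3$-colorable, then by (F1) we never accept. If $G$ is $3$-colorable, then by (F2) the optimal loss is at most $T(\rho+\Delta/4)$, while $\mathbb E[\cpReg]\le T\Delta/8$. Since $\cpReg\ge0$, Markov's inequality shows that we accept with probability at least $1/2$. Hence $\mathsf{NP}=\mathsf{RP}$. \done

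\subsection{Proof of Lemma~\ref{lem:sums}}\label{app:sums}
A \emph{label} is a triple $(t,c,c')\in\mathbb Z_P\times\{1,2,3\}^2$ satisfying two conditions. Writing $i=t\bmod N$ and $i'=t\bmod(N+1)$, we require $c=c'$ if $i=i'$, and $c\ne c'$ if $\{i,i'\}$ is an edge. The \emph{phase} of the label is $t\bmod2N$.

An ordered pair of labels is an \emph{$N$-link} if $t$ advances by $N$ and $c$ is unchanged. It is an \emph{$(N+1)$-link} if $t$ advances by $N+1$ and $c'$ is unchanged. A sequence of labels is \emph{valid} if all pairs at distance $d$ are $d$-links, for $d\in\{N,N+1\}$.

A proper coloring $f$, with $f(N)$ arbitrary, gives the valid sequence
\[
\pi_j=\big(j,\ f(j\bmod N),\ f(j\bmod(N+1))\big).
\]
Conversely, consider a valid sequence of length $P$. The difference $t_j-j$ has periods $N$ and $N+1$, so it is constant. Then $c$ depends only on $i$, and $c'$ depends only on $i'$. Every pair $(i,i')$ occurs, so these colors form a proper coloring.

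Number the labels $1,\dots,S$, and give label $s$ the code $\kappa(s)=2\sum_{e=1}^4s^e(5S^4)^{e-1}$. A sum of four codes determines the first four power sums of the labels, and hence their multiset. This is the standard power sum construction of a Sidon-type set. Put $E=100N\kappa(S)$.

Let $\tau_j=1$ if $j\bmod2N\in\{1,\dots,N\}$, and $\tau_j=0$ otherwise. Let $\mathcal S_d$ consist of the numbers
\begin{equation}\label{eq:sets}
\sum_{j=t+1}^{t+d}(2+4\tau_j)E+\kappa(\pi')-\kappa(\pi),
\end{equation}
where $(\pi,\pi')$ is a $d$-link and $t$ is the phase of $\pi$. Part (a) is immediate. For a proper coloring, the sequence $u_j=(2+4\tau_j)E+\kappa(\pi_j)-\kappa(\pi_{j-1})$ is clocked and has period $P$.

Now take an admissible sequence $(u_j)$ of length at least $2N$. Each term is the difference of an element of $\mathcal S_{N+1}$ and an element of $\mathcal S_N$. So it is within $2\kappa(S)$ of $2E$ or $6E$, and we assign it the bit $0$ or $1$ accordingly. By our choice of $E$, the bits in a window have the same sum as the $\tau_j$ in~\eqref{eq:sets}. In particular, no $N+1$ consecutive bits agree, and a window is extreme exactly when its $N$ bits agree. This proves (b).

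Suppose finally that the sequence is clocked and has length $3P$. After shifting indices, its bits equal $\tau_j$ on an interval of length $2P$. For each window $(i,i+d]$ in this interval, fix a link that represents its sum. The sum of $\tau$ over the window determines $t$ up to reflection, so $t\equiv i$ or $t\equiv N-i-d\pmod{2N}$. We can therefore attach the two labels of the link to the endpoints of the window, and choose a sign $\varepsilon$, so that
\[
R(i,i+d):=\sum_{j=i+1}^{i+d}\big(u_j-(2+4\tau_j)E\big)=\varepsilon\big(\kappa(\text{right label})-\kappa(\text{left label})\big).
\]
The label at an endpoint $j$ has phase $j$ if $\varepsilon=1$, and phase $N-j$ if $\varepsilon=-1$. Both signs are available for the extreme windows, which are those with $d=N$ and $N\mid i$.

For each $i$ we have the identity
\begin{equation}\label{eq:square}
R(i,i+N)+R(i+N,i+2N+1)=R(i,i+N+1)+R(i+N+1,i+2N+1).
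\end{equation}
After rearranging, it equates two sums of four codes. So its eight terms cancel in pairs with equal labels. Since $N$ is even, two different endpoints in~\eqref{eq:square} can share a phase only if they are the ends of an extreme window. At most one of the four windows is extreme. At every other endpoint the two terms must cancel each other, so the two windows meeting there have the same sign. Thus all non-extreme windows in~\eqref{eq:square} have the same sign.

Discard $4N$ indices at each end of the interval. By the previous paragraph, the sign of $(i,i+N+1]$ depends only on $i\bmod N$. If $N\nmid i$, then the non-extreme window $(i,i+N]$ occurs in~\eqref{eq:square} both for $i$ and for $i-N-1$. So the residues $i$ and $i-1$ have the same sign. Hence all non-extreme windows share one sign, and we give it to the extreme windows too.

The four endpoints in~\eqref{eq:square} now have distinct phases, so the two labels at each endpoint agree. These agreements connect all four windows that have a given endpoint, so every index receives a single label. The resulting sequence is valid if the sign is $1$, and its reversal is valid if the sign is $-1$. Its length is at least $2P-8N\ge P$, so $G$ is $3$-colorable. \done

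\end{document}
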